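\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\proof}{\noindent{\em Proof.\ \ }}
\newcommand{\qed}{\hfill\mbox{$\Box$}\medskip}
\newcommand{\range}{\mbox{\sc Range}}
\newcommand{\roots}{\mbox{\sc Roots}}
\newcommand{\uses}{\mbox{\sc Uses}}
\newcommand{\disjoint}{\mbox{\sc Disjoint}}
\newcommand{\common}{\mbox{\sc Common}}
\newcommand{\among}{\mbox{\sc Among}}
\newcommand{\alldiff}{\mbox{\sc AllDifferent}}

\begin{document}

\title{Bound Consistency on Conjunctions of\\ \range\ and \roots\ Constraints:\\ A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Complete propagation of the \roots\ constraint is NP-hard, but bound
consistency on it is polynomial. We ask how far this remedy extends to
constraints built from \range\ and \roots. We consider any fixed
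conjunction in which each \range\ or \roots\ constraint has its own
sequence and its own index set, and in which the sets of values have
arbitrary bounds and are linked by set constraints without
cardinalities. We prove that enforcing bound consistency on such a
conjunction is either polynomial or NP-hard, and we give a finite test
that tells which. For example, two \range\ constraints with the same
image are tractable and three are NP-hard, whilst any fixed number whose
images partition the values are tractable. It follows that bound
consistency is polynomial on \uses\ and \disjoint. Our reduction also
shows that it is NP-hard on \common.
\end{abstract}

\section{Introduction}

When a global constraint is too hard to propagate completely, the usual
response is to reason only about bounds. Bessiere, Hebrard, Hnich,
Kiziltan and Walsh \cite{rr} give a clear example. They introduce the
\range\ and \roots\ constraints, which express the image and the
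preimage of a set under a sequence of variables, and use them to specify
many counting and occurrence constraints. Complete propagation is
polynomial on \range\ and NP-hard on \roots, but bound consistency on
\roots\ takes linear time. They also prove that complete propagation is
NP-hard on \disjoint, \uses\ and \common, each of which is specified by a
few \range\ and \roots\ constraints. They do not determine the complexity
of bound consistency on these three.

In this paper, we ask when bound consistency is tractable on a
\emph{conjunction} of \range\ and \roots\ constraints, viewed as one
global constraint. We answer this for every fixed conjunction whose
members interact only through their sets of values, by means of unions,
intersections, complements and inclusions. From the conjunction we compute
a small graph. Bound consistency is polynomial if every component of this
graph has one of two forms, and NP-hard otherwise.

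The two patterns exchange roles under bound consistency. Any fixed number
of \roots\ constraints can be combined, even together with one \range\
constraint. Every hard case needs at least two \range\ constraints.
Their number does not decide the matter, however. It is NP-hard to require
that three sequences use the same values, and polynomial to require that
each value is used by exactly two of the three.

Earlier work has treated the intractability of these constraints in other
ways. Variants of \among, \common\ and \disjoint\ on integer and set
variables are studied in \cite{acd}. Parameterised algorithms for
\roots, \disjoint\ and \uses\ are given in \cite{param}, and kernel lower
bounds for the last two in \cite{gs}. The closest results on conjunctions
are the polynomial bound consistency algorithm for two overlapping
\alldiff\ constraints \cite{overlap} and the study of conjunctions of
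\among\ constraints in \cite{dalmau}. We know of no earlier
classification for \range\ and \roots, and of no earlier answer for bound
consistency on \uses\ or \common\ over integer variables.

Section~\ref{sec:back} recalls the notions we need.
Section~\ref{sec:net} defines the conjunctions and states the dichotomy.
We prove its polynomial half in Section~\ref{sec:easy} and its NP-hard
half in Section~\ref{sec:hard}. Section~\ref{sec:cat} treats particular
constraints, and Section~\ref{sec:concl} concludes.

\section{Formal background}
\label{sec:back}

Values are the integers in $[1,d]$, and $n$ is the total number of integer
variables unless stated otherwise. Polynomial means polynomial in $n$ and
$d$. The \emph{interval} of an integer variable consists of the values
between its minimum and its maximum. A set variable $S$ has bounds
$lb(S)\subseteq ub(S)$. For a sequence $X$ of integer variables,
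\begin{align*}
\range(X,S,T) &\quad\mbox{iff}\quad T=\{X_i \mid i\in S\},\\
\roots(X,S,T) &\quad\mbox{iff}\quad S=\{i \mid X_i\in T\}.
\end{align*}
We call $S$ the \emph{index set}. $\uses(X,Y)$ holds iff every value taken
in $Y$ is taken in $X$, and $\disjoint(X,Y)$ holds iff no value is taken
in both. $\common(N,M,X,Y)$ holds iff exactly $N$ variables of $X$ and
exactly $M$ variables of $Y$ take a value that occurs in both sequences.

A \emph{bound support} is a satisfying assignment in which each integer
variable lies in its interval and each set variable lies between its
bounds. A constraint is \emph{bound consistent} (BC) iff the minimum and
the maximum of each integer variable occur in bound supports, and the
bounds of each set variable are the intersection and the union of its
values in bound supports. If we can decide whether a bound support exists,
we can enforce BC with polynomially many such tests, each fixing one value
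or one membership. Conversely, when the domains are intervals, enforcing
BC fails iff there is no bound support. We therefore study the existence
of a bound support.

A \emph{clause} is a set of Boolean literals with no complementary pair.
We write $\bar\ell$ for the complement of the literal $\ell$. A
\emph{prime clause} of a nonempty Boolean relation $R$ is a minimal clause
satisfied by all tuples of $R$. The following facts are immediate from
this definition.
\begin{description}
\item[F1.] A partial assignment extends to a tuple of $R$ iff it falsifies
no prime clause.
\item[F2.] Each literal of a prime clause is, in some tuple of $R$, the
only true literal of that clause.
\item[F3.] Let $\gamma$ and $\delta$ be prime clauses, and let $\ell$ be
the only literal of $\gamma$ whose complement is in $\delta$. Then
$(\gamma\setminus\{\ell\})\cup(\delta\setminus\{\bar\ell\})$ contains a
prime clause.
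\end{description}

A family of nonempty, pairwise incomparable sets is the family of circuits
of a matroid iff it has the \emph{elimination property}: for any distinct
members $\alpha,\alpha'$ and any $x\in\alpha\cap\alpha'$, some member is
contained in $(\alpha\cup\alpha')\setminus\{x\}$. A set meets every
circuit iff it contains a basis of the dual matroid. By a theorem of
Edmonds, a largest common independent set of two matroids can be found in
polynomial time from independence tests. See \cite{schrijver} for these
facts.

We call a CNF formula \emph{restricted} if its variable-clause incidence
graph is planar, each clause has two or three literals, and each variable
occurs in three clauses, once with one sign and twice with the other.
Satisfiability of restricted formulas is NP-complete \cite{djpsy}.

\section{Networks of \range\ and \roots\ constraints}
\label{sec:net}

\begin{definition}
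A \emph{network} consists of set variables $T_1,\ldots,T_q\subseteq[1,d]$,
a relation $\rho\subseteq\{0,1\}^q$, and a finite list of \range\ and
\roots\ constraints. Each listed constraint has its own sequence and its
own index set variable, and its third argument is one of the $T_h$. The
network holds iff all listed constraints hold and, for every value $v$,
the vector of memberships of $v$ in $T_1,\ldots,T_q$ belongs to $\rho$.
\end{definition}

The relation $\rho$ can express any conjunction of inclusions between
Boolean combinations of the $T_h$. For example, the specifications of
\disjoint\ and \uses\ in \cite{rr} have two \range\ constraints, linked by
$T_1\cap T_2=\emptyset$ and by $T_2\subseteq T_1$ respectively. The
network is fixed. An instance gives $d$, the lengths of the sequences
(possibly zero), and the bounds of all variables, including the set
variables.

We first describe bound supports value by value. Each listed constraint
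gives one or two \emph{labels}, and each label owns some variables.
\begin{itemize}
\item $\range(X,S,T_h)$ gives one label, which owns the $X_i$ with
$i\in ub(S)$. Such a variable is \emph{mandatory} if $i\in lb(S)$ and
\emph{optional} otherwise.
\item $\roots(X,S,T_h)$ gives an \emph{inside} label, which owns the $X_i$
with $i\in lb(S)$, and an \emph{outside} label, which owns the $X_i$ with
$i\notin ub(S)$. All of these are mandatory.
\end{itemize}
The remaining variables can take any value, and we ignore them. A
\emph{placement} puts each mandatory variable, and any subset of the
optional ones, on a value in its interval. A label is \emph{present} at
$v$ if one of its variables is placed on $v$. The \emph{pattern} at $v$ is
the 0/1 vector recording which labels are present there.

The \emph{status} of $v$ is the vector $\beta(v)\in\{0,1,*\}^q$ whose
entry $h$ is $1$ if $v\in lb(T_h)$, is $0$ if $v\notin ub(T_h)$, and is
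$*$ otherwise. For a status $\beta$, let $R_\beta$ be the set of patterns
$p$ for which some $t\in\rho$ agrees with the 0/1 entries of $\beta$ and
satisfies
\[
p_j=t_h,\qquad p_j\le t_h,\qquad p_j\le 1-t_h
\]
for, respectively, every \range, inside and outside label $j$ attached to
any $T_h$. By the definitions of \range\ and \roots, a bound support
exists iff some placement has its pattern in $R_{\beta(v)}$ at every $v$.
We call such a placement a \emph{solution}. We assume that each
$R_{\beta(v)}$ is nonempty, since otherwise there is none.

Each label $j$ gives a positive literal $j$ (present) and a negative
literal $\neg j$ (absent). The \emph{clauses at $v$} are the prime clauses
of $R_{\beta(v)}$. Only \range\ labels occur positively in them. This
follows from F2, as $R_\beta$ is closed under changing an inside or
outside entry from 1 to 0.

\begin{definition}
The \emph{graph} of a network has the literals as vertices. Two literals
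are adjacent iff they occur together in a prime clause of some nonempty
$R_\beta$. A connected component is \emph{simple} if it has at most one
positive literal. It is \emph{matroidal} if it has no negative literal
and, for each nonempty $R_\beta$, the prime clauses that lie in the
component have the elimination property. The network is \emph{tame} if
every component is simple or matroidal.
\end{definition}

Every prime clause lies within one component. Note that $j$ and $\neg j$
are not adjacent, and may well belong to different components. Tameness is
decided by inspecting the $3^q$ relations $R_\beta$.

\begin{theorem}\label{thm:main}
BC can be enforced in polynomial time on every tame network. On every
other network, enforcing BC is NP-hard, even if all index sets are ground.
\end{theorem}

To illustrate, take two \range\ constraints with labels $x,y$ and the same
image. The prime clauses with more than one literal are $x\vee\neg y$ and
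$y\vee\neg x$. They form two simple components, so the network is tame.
If we add a third label $z$ with that image, then $\neg z$ is adjacent to
both $x$ and $y$, and the network is not tame.

\section{Propagating tame networks}
\label{sec:easy}

We first show that the components can be solved independently, even though
they share variables. We then give an algorithm for each kind of
component.

\subsection{Separating presence from absence}

Given a pair $(\kappa,\eta)$ of placements, evaluate positive literals
under $\kappa$ and negative literals under $\eta$. The pair is a
\emph{split solution} if every clause at every value has a true literal.
The next result merges two placements that meet different requirements.
It is in the spirit of the Mendelsohn--Dulmage theorem \cite{md} and its
matroid version \cite{kl}. Its proof does not use the fact that the
domains are intervals.

\begin{theorem}\label{thm:split}
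An instance of a tame network has a solution iff it has a split solution.
\end{theorem}
\proof
A solution $\kappa$ gives the split solution $(\kappa,\kappa)$.
Conversely, take a split solution in which $\kappa$ and $\eta$ disagree on
as few variables as possible. It has the following property.
\begin{description}
\item[P.] If $\kappa$ and $\eta$ disagree on a variable of label $j$, then
$\kappa$ places it on some value $u$. There is a clause at $u$ whose only
true literal is $j$, and a clause at $u$ whose only true literal is
$\neg j$.
\end{description}
Indeed, changing $\kappa$ to agree with $\eta$ on this variable can
falsify only $j$ at $u$. Changing $\eta$ to agree with $\kappa$ can
falsify only $\neg j$ at $u$. Neither change falsifies anything if
$\kappa$ leaves the variable unplaced. By minimality, both changes must
break a clause.

Suppose that $\kappa\neq\eta$, and take $j$, $u$ and the two clauses given
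by P. If $j,\neg j$ were their only complementary pair, F3 would give a
clause at $u$ with no true literal. So they have a second such pair, and
between them they contain two positive literals and a negative one. As the
network is tame, they lie in different components. Let $C$ be the
component of $j$. Then $\neg j\notin C$.

We now modify the placements on every label $l$ that has exactly one
literal in $C$. If $l\in C$, we overwrite $\eta$ by $\kappa$ on the
variables of $l$. If $\neg l\in C$, we overwrite $\kappa$ by $\eta$ on
them. At every value, a literal $\ell\notin C$ with $\bar\ell\in C$ now
has the truth value opposite to that of $\bar\ell$. All other literals
keep their truth values. The number of disagreements has dropped, because
$j$ is one of the modified labels. Hence some clause $\gamma$ at some
value $v$ is now broken.

Let $\ell\in\gamma$ be a literal that was true at $v$. Since it has become
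false, $\ell\notin C$, $\bar\ell\in C$, and $\bar\ell$ is true at $v$ both
before and after the change. The label of $\ell$ was therefore present at
$v$ under $\kappa$ and absent under $\eta$. So $\kappa$ placed on $v$ a
variable of this label on which $\eta$ disagreed. By P, there is a clause
$\delta$ at $v$ whose only true literal was $\bar\ell$. We have
$\delta\subseteq C$ and $\gamma\cap C=\emptyset$.

If $\ell,\bar\ell$ were the only complementary pair between $\gamma$ and
$\delta$, the prime clause given by F3 would lie in one component. It
would thus be a proper subset of $\gamma$ or of $\delta$, which is
impossible. So there is $m\in\delta\setminus\{\bar\ell\}$ with
$\bar m\in\gamma$. Now $m\in C$ is false at $v$ and $\bar m\notin C$.
Hence $\bar m$ is true after the change, and $\gamma$ is not broken. This
contradiction shows that $\kappa=\eta$, which is a solution by F1.
\qed

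In a split solution, the restriction of $\kappa$ to label $j$ affects only
the literal $j$, and the restriction of $\eta$ to label $j$ affects only
$\neg j$. A split solution therefore exists iff the clauses of each
component can be satisfied separately, in the split sense.

\subsection{Matroidal components}

\begin{theorem}\label{thm:matroid}
We can decide in polynomial time whether the clauses of a matroidal
component can be satisfied.
\end{theorem}
\proof
The clauses at $v$ that lie in the component are the circuits of a matroid
on its labels. Let $M_v$ be the dual matroid. These clauses hold iff the
labels present at $v$ include a basis of $M_v$.

Consider the pairs $(I,v)$, where $I$ is a variable whose label is in the
component and $v$ is in the interval of $I$. A set of pairs is independent
in a first matroid if no variable is repeated. It is independent in a
second matroid if, for every $v$, the variables paired with $v$ have
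distinct labels that form an independent set of $M_v$. The clauses can be
satisfied iff there is a common independent set of size
$\sum_v\mathrm{rank}(M_v)$. Variables left over can be placed anywhere, as
all literals are positive. Matroid intersection decides this.
\qed

\subsection{Simple components}

This is where we need intervals. The recursion on the interval that ends
last is adapted from Baptiste's algorithm for scheduling unit tasks
\cite{baptiste}.

\begin{theorem}\label{thm:simple}
For a fixed simple component with $r$ negative literals, we can decide in
$O(nd^{3r+3})$ time whether its clauses can be satisfied.
\end{theorem}
\proof
Let the literals be $x,\neg z_1,\ldots,\neg z_r$. If there is no positive
literal, we let $x$ be a dummy label with no variables. Satisfying the
clauses amounts to choosing sets $K,H_1,\ldots,H_r$ of values such that:
\begin{enumerate}
\item the values of $K$ can be matched to distinct variables of label $x$
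whose intervals contain them;
\item each $H_i$ meets the interval of every mandatory variable of label
$z_i$;
\item the clauses of the component hold at each $v$ when $x$ is read as
$v\in K$ and $\neg z_i$ as $v\notin H_i$.
\end{enumerate}

We check the last two conditions by a scan from left to right. The state
after $v$ records the largest element of each $H_i\cap[1,v]$, or 0 if
there is none. A transition at $v$ chooses which $H_i$ contain $v$. It is
legal if, for each $i$, every mandatory interval of label $z_i$ that ends
at $v$ contains entry $i$ of the new state. Let $E^0_v$ and $E^1_v$ be the
Boolean matrices of the legal transitions that satisfy the clauses at $v$
with $x$ false and with $x$ true respectively.

Let $I_1,I_2,\ldots$ be the intervals of the variables of label $x$,
sorted by nondecreasing right end. Define the Boolean matrix $A_k[a,b]$ as
follows. Its entry $(s,s')$ is 1 iff, for some $K\subseteq[a,b]$, there is
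a path across $[a,b]$ from $s$ to $s'$ that uses $E^1_v$ on $K$ and
$E^0_v$ elsewhere, and $K$ can be matched to those of $I_1,\ldots,I_k$
that \emph{start} in $[a,b]$. For an empty range, $A_k$ is the identity.
We have $A_0[a,b]=E^0_a\cdots E^0_b$. If $I_k$ does not start in $[a,b]$,
then $A_k[a,b]=A_{k-1}[a,b]$. Otherwise, we claim that
\[
A_k[a,b]=A_{k-1}[a,b]\ \vee\bigvee_{t\in I_k\cap[a,b]}
A_{k-1}[a,t-1]\;E^1_t\;A_{k-1}[t+1,b].
\]

\emph{Soundness.} In each product, the two outer factors use intervals
that start in disjoint ranges, and $I_k$ is available for $t$.

\emph{Completeness.} Take a path and a set $K$ for an entry of $A_k[a,b]$.
If $K$ can be matched without $I_k$, the first term applies. Otherwise,
choose a matching in which the value $t$ matched to $I_k$ is as large as
possible. Values before $t$ use intervals that start before $t$. Suppose
that a value $t'>t$ uses an interval $I_j$ that starts at or before $t$.
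Then $t\in I_j$. Also $t'\in I_k$, because $I_k$ ends no earlier than
$I_j$. Exchanging the two intervals contradicts the choice of $t$. So
values after $t$ use intervals that start after $t$, and the term for $t$
applies.

\emph{Complexity.} The answer is yes iff, for the last $k$, the row of
$A_k[1,d]$ for the all-zero state is nonzero. There are $O(nd^2)$
matrices, each obtained from $O(d)$ products of matrices of order
$(d+1)^r$.
\qed

Theorems~\ref{thm:split}, \ref{thm:matroid} and~\ref{thm:simple} prove the
first half of Theorem~\ref{thm:main}.

\section{Intractable networks}
\label{sec:hard}

The reductions in \cite{rr} use domains with holes to connect distant
values. With intervals, a variable that connects two gadgets can also take
every value between them, and so may interfere with other gadgets. We deal
with this once, in an auxiliary problem, and then encode that problem in
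every network that is not tame.

\subsection{A supply problem on two pages}

An instance of the \emph{supply problem} has a row of \emph{ports}, each
on page 1 or page 2. The row is cut into \emph{blocks} of consecutive
ports. The \emph{type} of a block is the word formed by the pages of its
ports. There is also a multiset of \emph{supplies}. A supply is an
interval of the row whose ends are ports of the same page, and it can
serve any one port of that page in the interval.

A solution is a set of \emph{active} ports that can be served by distinct
supplies, and that contains at least one of any two neighbouring ports in
the same block. It is \emph{alternating} if it contains exactly one port
of each such pair.

\begin{theorem}\label{thm:supply}
Let $\tau$ be either $2112$ or $1111$. From a restricted formula $\varphi$
we can build, in polynomial time, a supply instance with blocks of types
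$12$, $21$ and $\tau$ such that:
\begin{enumerate}
\item if the instance has a solution, then $\varphi$ is satisfiable;
\item if $\varphi$ is satisfiable, then the instance has an alternating
solution;
\item each supply either has its ends in different blocks or consists of a
single port of page 2.
\end{enumerate}
\end{theorem}
\proof
We first take $\tau=2112$.

\emph{Layout.} We use a two-page book embedding \cite{bk} of a subdivision
of the incidence graph. Take a planar straight-line drawing in which the
vertices have distinct abscissae, and put a small disc around each vertex.
Draw a simple curve, unbounded at both ends, that visits the discs from
left to right, runs straight between them, and crosses edges
transversally. In each disc the curve passes through the vertex. It enters
and leaves between the same two consecutive edges, keeping all edges of
the vertex on its left. This orders these edges along the curve. At a
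variable vertex, we let the edge of the literal that occurs once come
first. On leaving that vertex, the curve turns left around it and crosses
the third edge and then the second. A bounded number of crossings in each
disc is enough.

The curve cuts the edges into polynomially many \emph{pieces}. A piece is
on page 1 if it lies to the left of the curve, and on page 2 otherwise.
Pieces on one page do not cross, so their ends do not interleave along the
curve. We read the curve as the row. All pieces at a vertex are on page 1,
and the second piece at a variable vertex leads to the right.

\emph{Wires.} Each end of a piece will have its own \emph{terminal}, a
pair of ports that are consecutive among the ports of its page. If a piece
has the terminals $(p,p')$ and, further right, $(r',r)$, we add the two
supplies $[p,r]$ and $[p',r']$. They form a \emph{wire}. The ports $p,r$
are \emph{outer} and the ports $p',r'$ are \emph{inner}. A terminal is
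\emph{on} if its outer port is active, and \emph{off} otherwise.

A \emph{switch} is a block of type 2112 whose two middle ports form a
terminal. Read from the outer side, its ports are the \emph{guard}, the
outer port, the inner port and the \emph{spare}. To \emph{free} a port is
to add a supply consisting of that port alone.

\emph{Gadgets.} We replace the vertices and crossings by the following
gadgets, in the order of the curve.
\begin{itemize}
\item A clause with $k$ literals becomes $k$ switches. We free their
spares, and add $k-1$ supplies on page 2 that span the gadget.
\item A variable becomes three switches $V_1,V_2,V_3$. The wire of $V_2$
leads to the right, so its guard is on the left. One supply runs from the
guard of $V_1$ to the guard of $V_2$, and another from the spare of $V_2$
to the guard of $V_3$. We free the spares of $V_1$ and $V_3$.
\item A crossing whose piece on page 2 leads to the left becomes
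\[
V\quad(b,a,a',b')\quad(c_1,e_1)\quad(c_2,e_2).
\]
Here $V$ is a switch for the piece on page 1, and the other blocks have
types 2112, 12 and 12. The terminal on page 2 is $(e_1,e_2)$, with outer
port $e_2$. We add the supplies $[a,c_2]$ and $[a',c_1]$, and a supply
from the guard of $V$ to $b$. We free $b'$ and the spare of $V$. If the
piece on page 2 leads to the right, we use the mirror image.
\end{itemize}
Claim 3 holds by inspection. Note also that no supply of a gadget can
serve a port of a terminal.

\emph{Soundness.} Take a solution. If page 1 has $w$ wires, it has $2w$
terminals. Each has an active port, and only the $2w$ supplies of the
wires can serve these ports. So every terminal on page 1 has exactly one
active port, and the wires serve nothing else. All other active ports of
page 1 are served within their own gadgets.

In a crossing gadget, the ports $a,a',c_1,c_2$ thus share two supplies,
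and $a$ or $a'$ is active. So $c_1$ or $c_2$ is inactive, and $e_1$ or
$e_2$ is active. We can now repeat the count on page 2, with the same
conclusions.

No wire has both its terminals on. Otherwise, suppose that $k$ other wires
of its page enclose it. Their $2k$ active ports and its own two outer
ports can be served only by their $2k$ supplies and its own longer supply.
This is one too few.

A switch that is off has an active guard. Hence every clause gadget has a
terminal that is on. In a variable gadget, $V_1$ or $V_2$ is on, as their
guards share one supply. If $V_2$ is on, its inner port is inactive and
its spare is active. The guard of $V_3$ is then inactive, so $V_3$ is on.
In a crossing gadget, suppose that the terminal on page 2 is off. Then
$c_2$ is active and takes $[a,c_2]$. So $a$ is inactive, $b$ is active,
the guard of $V$ is inactive, and $V$ is on.

For each variable, make the literal that occurs once false iff $V_1$ is
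on. The edge of every false literal then starts with a terminal that is
on. Each wire along it has at most one terminal on, and each crossing has
at least one, so its terminal at the clause is off. Every clause therefore
has a true literal.

\emph{Completeness.} Take a model of $\varphi$. In each wire of the edge
of a false literal, turn on only the terminal nearer the variable. For a
true literal, turn on only the terminal nearer the clause. In a switch,
activate the outer port and the spare if it is on, and the guard and the
inner port if it is off. In a crossing gadget, activate $b,a',e_1,c_2$ if
$V$ is on, and $a,b',c_1,e_2$ if it is off. This choice is alternating.

Each wire serves one outer and one inner port. A clause gadget has at most
$k-1$ active guards. A variable gadget is in state (on, off, off) or
(off, on, on), and each of its two shared supplies is needed once. In a
crossing gadget, $[a,c_2]$ serves $a$ or $c_2$, $[a',c_1]$ serves $a'$ or
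$c_1$, and exactly one of $b$ and the guard of $V$ is active. All other
active ports are freed.

\emph{The case $\tau=1111$.} Replace every block $(b,a,a',b')$ of type
2112, including the switches, by the blocks
\[
(b,f)\quad(g,a,a',g')\quad(f',b')
\]
of types 21, 1111 and 12, and add the supplies $[f,g]$ and $[g',f']$.
Claim 3 is preserved. An alternating solution extends by activating $f,g'$
if $a$ is active, and $g,f'$ otherwise. Conversely, $a$ or $a'$ is still
active in every solution, so the count on page 1 is unchanged. The ports
$f$ and $g$ then share a single supply. Hence, if $a$ is inactive, $g$ is
active, $f$ is inactive and $b$ is active. The same holds for $a'$ and
$b'$, with one exception: in a crossing gadget, $[a,c_2]$ and $[a',c_1]$
also cover the new ports between $a'$ and $b'$. The soundness proof never
uses that particular $b'$, so it still applies.
\qed

\subsection{Encoding the supply problem}

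We now prove the second half of Theorem~\ref{thm:main}. In the second case
below, a failure of the elimination property yields a gadget that passes
one signal on to two places. This follows an idea of Feder \cite{feder}.

\begin{theorem}\label{thm:hard}
If a network is not tame, deciding whether it has a bound support is
NP-hard, even if all index sets are ground.
\end{theorem}
\proof
We reduce from the instances of Theorem~\ref{thm:supply}. All variables
that we create are mandatory, so the index sets are ground.

Let $\ell$ and $m$ be adjacent literals, occurring together in a prime
clause $\alpha$ of $R_\beta$. An \emph{$(\ell,m)$-cell} is a value that is
given status $\beta$, and at which we then force the other literals of
$\alpha$ to be false. To falsify $\neg j$, we add a ground variable of
label $j$ on this value. To falsify $j$, which is a \range\ label, we
remove the value from the upper bound of its image. In every solution,
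$\ell\vee m$ holds at the cell. By F2, the cell admits a pattern with
$\ell$ true and $m$ false, and a pattern with $m$ true and $\ell$ false.

Take a component that is neither simple nor matroidal. In each of two
cases, we choose labels $x$ and $y$ for pages 1 and 2, and replace each
block by consecutive values. Each port is located at one of these values,
and counts as active iff the label of its page is present there. Blocks of
type 21 are the mirror images of those of type 12.

\emph{Case 1: the component has a negative literal.} It has at least two
positive literals. So some positive literal $x$ is adjacent to a negative
literal $\neg z$. Take a shortest path
$x=\ell_0,\ell_1,\ldots,\ell_{k+1}=y$ from $x$ to another positive
literal. Its interior literals, if any, are negative. We use $\tau=1111$.

A block of type 12 becomes the cells
$(\ell_0,\ell_1),\ldots,(\ell_k,\ell_{k+1})$, with its ports at the first
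and the last cell. For $1\le i\le k$, we add a \emph{link}: a variable with
the label of $\ell_i$, whose interval is the two cells that share
$\ell_i$. The link prevents $\ell_i$ from being true at both. So if $x$ is
absent from the first cell, $y$ is present at the last. Conversely, we can
activate either port alone, by making the first literal true in every cell
or the second literal true in every cell. Each link then goes to the cell
where its literal is false.

A block of type 1111 becomes four $(x,\neg z)$-cells, with a link of label
$z$ on each two neighbours. Wherever $z$ is present, so is $x$. Hence at
least one of any two neighbours is active. Conversely, we can give active
cells a pattern with $x=z=1$ and inactive cells a pattern with $x=z=0$,
and put the links on active cells.

\emph{Case 2: the component has only positive literals.} For some $\beta$,
the prime clauses of $R_\beta$ in the component lack the elimination
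property. Choose a violation $\alpha,\alpha',x$ for which
$U=\alpha\cup\alpha'$ is as small as possible. Choose
$y\in\alpha\setminus\alpha'$ and $z\in\alpha'\setminus\alpha$. No prime
clause lies in $U\setminus\{x\}$. Nor does any prime clause $\gamma$ lie
in $U\setminus\{y,z\}$, since it would contain $x$, and $\alpha,\gamma,x$
would be a smaller violation.

A \emph{fork} is a value that is given status $\beta$, and at which we
force the labels of $U\setminus\{x,y,z\}$ to be absent. Both $x\vee y$ and
$x\vee z$ hold at a fork. By F1, it admits a pattern with
$(x,y,z)=(1,0,0)$ and a pattern with $(x,y,z)=(0,1,1)$.

We use $\tau=2112$. A block of type 12 becomes one $(x,y)$-cell. A block
of type 2112 becomes two forks, each carrying one port of each page, and
one link of label $z$ whose interval is the two forks. No other variable
of label $z$ will reach them. So $z$ is absent from one fork, and $x$ is
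present there. Together with $x\vee y$ at each fork, this gives the
condition on the block. Conversely, both alternating choices are obtained
by using each of the two patterns once.

\emph{Completing the instance.} Say that the label of a port is
\emph{scarce} at the value of that port. In Case 2, $z$ is also scarce at
the forks. In every block, the values at which a given label is not scarce
form an initial or a final segment, possibly empty.

Consider each label $j$ that is present in some pattern of some $R_\beta$,
and fix such a pattern. Before, between and after the blocks, insert a
\emph{sink} for $j$. This is a value with the corresponding status, on
which we put one ground variable for every label present in the pattern.
For every value $v$ of a block at which $j$ is not scarce, add a
\emph{filler}. This is a variable of label $j$ whose interval runs from
$v$ to a sink for $j$ next to the block, avoiding the values at which $j$
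is scarce.

Finally, each supply becomes a variable of label $x$ or $y$ whose interval
runs between the values of its ends. A supply that consists of one port of
page 2 lies at an end of its block, and we stretch it outwards to a sink
for $y$. Every supply now contains a sink for its label.

\emph{Soundness.} In a solution of the network, the active ports satisfy
the conditions on the blocks, as shown above. The label of a port can be
brought to its value only by a supply. Indeed, fillers of that label avoid
the value. Links and ground variables at a cell have labels that occur
negatively in its clause, and the link at a fork has label $z$. So the
active ports are served by distinct supplies.

\emph{Completeness.} Given an alternating solution, choose the patterns
and place the links as described. Put each used supply on the port it
serves. Put each filler on its value $v$ if the chosen pattern at $v$ has
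its label present. Put all other supplies and fillers on sinks for their
labels. Every value then has exactly its chosen pattern.
\qed

\section{A catalog of consequences}
\label{sec:cat}

\subsection{Some tractable and intractable networks}

\begin{corollary}\label{cor:easy}
BC is polynomial on the following networks:
\begin{enumerate}
\item any network with at most one \range\ constraint;
\item two \range\ constraints, with any relation $\rho$ on their two
images;
\item $k$ \range\ constraints, with the condition that every value lies in
at least $a$ and at most $b$ of the images, for fixed $0\le a\le b\le k$.
\end{enumerate}
In particular, BC is polynomial on \disjoint\ and on \uses.
\end{corollary}
\proof
(1) At most one positive literal occurs in the prime clauses. (2) Two
binary clauses on two labels that share a literal imply that literal, so
they are not prime. A status other than $(*,*)$ gives only unit clauses.
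Thus components have at most two literals, and the elimination property
holds vacuously. (3) A partial pattern extends iff it has at most $b$ ones
and at most $k-a$ zeros. So, for every status, no prime clause mixes
signs. The positive prime clauses are units for labels fixed to 1 and, if
there are others, all sets of one size among the labels not fixed. They
have the elimination property. Finally, \disjoint\ and \uses\ are
instances of (2) with full index sets and trivial bounds on the images.
\qed

Table~\ref{tab:three} shows some networks with three \range\ constraints.
In its last row, the elimination property fails. In the other hard rows, a
negative literal is adjacent to two positive ones.

\begin{table}[ht]
\centering
\caption{Three \range\ constraints with images $T_1,T_2,T_3$ and labels
$x,y,z$.}
\label{tab:three}
\smallskip
\begin{small}
\begin{tabular}{l|l|l}
\hline
Set constraint & Prime clauses for status $(*,*,*)$ & BC\\
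\hline
$T_1,T_2,T_3$ partition $[1,d]$ & $x\vee y\vee z$, all negative pairs & polynomial\\
$T_2\cup T_3\subseteq T_1$ & $x\vee\neg y$, $x\vee\neg z$ & polynomial\\
$T_3\subseteq T_1\cap T_2$ & $x\vee\neg z$, $y\vee\neg z$ & NP-hard\\
$T_3\subseteq T_1\cup T_2$ & $x\vee y\vee\neg z$ & NP-hard\\
$T_3\subseteq T_2\subseteq T_1$ & $x\vee\neg y$, $y\vee\neg z$, $x\vee\neg z$ & NP-hard\\
$T_1\cup(T_2\cap T_3)=[1,d]$ & $x\vee y$, $x\vee z$ & NP-hard\\
\hline
\end{tabular}
\end{small}
\end{table}

\subsection{Uses}

For \uses, the general algorithm can be replaced by a test in the style of
the Hall intervals used for \alldiff\ \cite{puget}. Let $X$ have $n\ge1$
variables and let $Y$ have $m$. The \emph{weight} of $[a,b]$ is the number
of intervals of $X$ that it contains, except that the weight is 1 if it
contains no interval of $X$ and some interval of $Y$.

\begin{theorem}
$\uses(X,Y)$ has a bound support iff every partition of $[1,d]$ into
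intervals has total weight at most $n$. This can be tested in
$O(n+m+d^2)$ time.
\end{theorem}
\proof
In a bound support, the number of $X_i$ that lie in an interval is at
least its weight. This proves necessity. Conversely, let $c_v$ be the
largest weight of a partition of $[1,v]$, with $c_0=0$. By assumption
$c_d\le n$, and the trivial partition gives $c_d=n$. Give each value $v$
the capacity $c_v-c_{v-1}$. The capacity $c_b-c_{a-1}$ of $[a,b]$ is at
least its weight. By Hall's theorem, the $X_i$ can be assigned within
these capacities, and they fill them all. The interval of each $Y_j$ has
positive capacity, so it contains a value taken in $X$. The weights are
computed by prefix sums and the $c_v$ by dynamic programming, within the
stated time.
\qed

Several \uses\ constraints that share their first sequence amount to a
single one. Sharing the second sequence is different.

\begin{theorem}
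Enforcing BC on $\uses(X,Z)\wedge\uses(Y,Z)$ is NP-hard.
\end{theorem}
\proof
Take an instance from Theorem~\ref{thm:supply}, and let its ports be the
values. The sequence $X$ has a variable for each supply on page 1 and a
ground variable on each port of page 2. The sequence $Y$ is built likewise
with the pages exchanged. For any two neighbouring ports in a block, $Z$
has a variable with these two values. In a bound support, the values taken
in $Z$ form a solution of the supply instance. Conversely, given a
solution, put the variables of $Z$ on active ports, the used supplies on
the ports they serve, and the other supplies anywhere.
\qed

\subsection{Common}

The specification of \common\ involves cardinalities, so
Theorem~\ref{thm:main} does not cover it. Its extreme cases are tractable
by Corollary~\ref{cor:easy}. It is \disjoint\ when $N=M=0$, and it states
that the two images are equal when $N$ and $M$ are the lengths of the
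sequences. Intermediate counts make it hard.

\begin{theorem}
Enforcing BC on $\common(N,M,X,Y)$ is NP-hard, even if $N$ is ground and
$M$ is the length of $Y$.
\end{theorem}
\proof
Take an instance from Theorem~\ref{thm:supply} with $\tau=1111$. Each port
becomes a value. Before, between and after the blocks, insert a sink value
with one ground variable from each sequence. Supplies on page 1 become
variables of $X$, and supplies on page 2 become variables of $Y$. We
stretch each one-port supply to the adjacent sink, so that every supply
contains a sink.

For any two neighbouring ports in a block of type 1111, add a variable of
$Y$ with these two values. A block $(p,r)$ of type 12 becomes four
consecutive values $p,u,u',r$. We call $u$ and $u'$ \emph{gates}. Add
variables $[p,u]$ and $[u,u']$ to $Y$, and a variable $[u',r]$ to $X$.
Blocks of type 21 are mirror images. Let $n_0$ be the number of variables
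of $X$ so far, and let $k$ be the number of pairs of gates. Add $n_0+1$
ground variables of $X$ on every gate, and set $N=n_0+k(n_0+1)$.

\emph{Soundness.} In a bound support, call a value \emph{shared} if it is
taken in both sequences. Every variable of $Y$ takes a shared value.
Division of $N$ by $n_0+1$ shows that the first $n_0$ variables of $X$ all
take shared values, and that exactly $k$ gates are shared. The variable
$[u,u']$ makes at least one gate of each pair shared, so exactly one is.

Let the active ports be the shared ones. If $u$ is not shared, the
variable $[p,u]$ makes $p$ active. If $u'$ is not shared, the variable
$[u',r]$ makes $r$ active. In a block of type 1111, the variables of $Y$
make at least one of any two neighbours active. The only variables of $X$
that can take a port of page 1 are supplies, and the same holds for $Y$
and page 2. So we have a solution of the supply instance.

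\emph{Completeness.} Take an alternating solution. Put the used supplies
on the ports they serve and the others on sinks. In a block of type 1111,
put each added variable on its active port. In a block $p,u,u',r$ with $p$
active, put $[p,u]$ on $p$, and put $[u,u']$ and $[u',r]$ on $u'$. With
$r$ active, put $[u',r]$ on $r$, and put $[p,u]$ and $[u,u']$ on $u$.
Exactly $k$ gates are shared. Every variable takes a shared value, except
the ground variables on the other $k$ gates. This is a bound support.
\qed

\section{Conclusion}
\label{sec:concl}

We have classified the complexity of bound consistency for every fixed
network of \range\ and \roots\ constraints that have separate sequences
and index sets and are linked by set constraints without cardinalities. In
a tame network, the requirements on presence and on absence can be
separated. Each resulting part is solved by matroid intersection or by
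dynamic programming over intervals. Every other network encodes planar
satisfiability. Among the constraints shown to be intractable in
\cite{rr}, reasoning about bounds restores tractability for \disjoint\ and
\uses, whilst \common\ remains NP-hard.

The classification does not cover shared sequences or cardinalities. It
also treats the set variables as arguments with arbitrary bounds. Hiding
them preserves tractability, but need not preserve hardness. For instance,
$T_3\subseteq T_1\cup T_2$ with hidden images and full index sets is a
single \uses\ constraint. Finally, the degree of our general algorithm
grows with the network, and we have not implemented it. Faster propagators
for particular tame networks remain to be designed.

\begin{thebibliography}{99}

\bibitem{baptiste}
P. Baptiste.
Scheduling unit tasks to minimize the number of idle periods: a polynomial
time algorithm for offline dynamic power management.
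In \emph{Proceedings of SODA}, 2006.

\bibitem{bk}
F. Bernhart and P. C. Kainen.
The book thickness of a graph.
\emph{Journal of Combinatorial Theory, Series B}, 27, 1979.

\bibitem{param}
C. Bessiere, E. Hebrard, B. Hnich, Z. Kiziltan, C.-G. Quimper and T. Walsh.
The parameterized complexity of global constraints.
In \emph{Proceedings of AAAI}, 2008. arXiv:0903.0467.

\bibitem{acd}
C. Bessiere, E. Hebrard, B. Hnich, Z. Kiziltan and T. Walsh.
Among, Common and Disjoint constraints.
In \emph{Recent Advances in Constraints}, LNCS 3978. Springer, 2006.

\bibitem{rr}
C. Bessiere, E. Hebrard, B. Hnich, Z. Kiziltan and T. Walsh.
Range and Roots: two common patterns for specifying and propagating
counting and occurrence constraints.
\emph{Artificial Intelligence}, 173, 2009. arXiv:0903.0211.

\bibitem{overlap}
C. Bessiere, G. Katsirelos, N. Narodytska, C.-G. Quimper and T. Walsh.
Propagating conjunctions of AllDifferent constraints.
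In \emph{Proceedings of AAAI}, 2010. arXiv:1004.2626.

\bibitem{djpsy}
E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour and
M. Yannakakis.
The complexity of multiterminal cuts.
\emph{SIAM Journal on Computing}, 23, 1994.

\bibitem{dalmau}
V. Dalmau.
Conjunctions of Among constraints.
In \emph{Proceedings of CP}, 2017. arXiv:1706.05059.

\bibitem{feder}
T. Feder.
Fanout limitations on constraint systems.
\emph{Theoretical Computer Science}, 255, 2001.

\bibitem{gs}
S. Gaspers and S. Szeider.
Guarantees and limits of preprocessing in constraint satisfaction and
reasoning.
\emph{Artificial Intelligence}, 216, 2014. arXiv:1406.3124.

\bibitem{kl}
S. Kundu and E. L. Lawler.
A matroid generalization of a theorem of Mendelsohn and Dulmage.
\emph{Discrete Mathematics}, 4, 1973.

\bibitem{md}
N. S. Mendelsohn and A. L. Dulmage.
Some generalizations of the problem of distinct representatives.
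\emph{Canadian Journal of Mathematics}, 10, 1958.

\bibitem{puget}
J.-F. Puget.
A fast algorithm for the bound consistency of alldiff constraints.
In \emph{Proceedings of AAAI}, 1998.

\bibitem{schrijver}
A. Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\end{thebibliography}

\end{document}
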